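\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb}

\newcommand{\X}{{\mathbf X}}
\newcommand{\M}{{\mathbf M}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\pe}{\bar{P}_{e}}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hspace*{\fill}\rule{2mm}{2mm}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Optimal Probability of Error for Random\\ Block Constant Rating Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of an $m\times n$ binary rating matrix seen through a fixed channel with erasures and errors. The rows form at least two unknown clusters of a common known size, so do the columns, and each block carries an independent fair bit. Aditya, Dabeer and Dey showed that, for comparable $m$ and $n$, recovery becomes possible when a block has of the order of $\ln(mn)$ entries. We determine the least probability of error up to a factor polynomial in $\min(m,n)$, for all dimensions and cluster sizes. When both sides of a block are much longer than $\ln(mn)$, we determine it up to a factor $1+o(1)$. Two limits follow, stated in terms of the Bhattacharyya parameter $e^{-I}$ of the channel. First, for $m=n$ and $k\times k$ blocks, the optimal error exponent is $\min\{Ik^2,(n/k)\ln 2+2Ik\}+O(\ln n)$. Thus the performance with known clusters is out of reach beyond $k\asymp n^{1/3}$, and from there to $k\asymp n^{1/2}$ the exponent falls as the clusters grow. Second, $(1+\delta)\ln(mn)/I$ entries per block suffice for every block shape if $n\le m\le\exp((1-\delta)\sqrt{2nI\ln2})$, and an example shows that the constant in this exponent is the best possible. The matching upper bounds use exhaustive search.
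\end{abstract}

\section{Introduction}

A recommender system has to infer a table of ratings from a few unreliable entries. Aditya, Dabeer and Dey \cite{add09} cast this as a decoding problem. Items and buyers form unknown clusters, and the true rating depends only on the two clusters involved. The resulting block constant matrix is a codeword, which is sent over a channel with erasures and errors. For $m\times n$ matrices with $m/n$ fixed and at least logarithmically many clusters, they showed that the critical number of entries in a block is of order $\ln(mn)$. The journal version \cite{add11} found the constant.

In both papers, the lower bound on the probability of error comes from revealing the clusters to the decoder. The upper bound adds the probability that a clustering algorithm fails. These bounds locate the threshold, but they can be far apart above it. Later work has treated sparse observations and running time \cite{xu}, squared error \cite{gao}, misclassification rates \cite{zhou}, two clusters with unbalanced dimensions \cite{ndaoud}, and side information \cite{zhang}. To our knowledge, the least probability of error in the model of \cite{add09} has not been determined, and neither has the range of dimensions in which its threshold is valid.

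In this paper, we answer both questions for a fixed channel with Bhattacharyya parameter $e^{-I}$. We use the random matrices of \cite{add09}, which have equal cluster sizes, and we assume at least two row clusters and two column clusters. Three kinds of confusion account for the probability of error:
\begin{enumerate}
\item one block is complemented;
\item two unequal rows are exchanged;
\item two unequal columns are exchanged.
\end{enumerate}
Only the first survives when the clusters are revealed. With $m\ge n$, our results are as follows.
\begin{itemize}
\item An explicit sum of three terms, capped at one, gives the least probability of error up to a factor $n^{O(1)}$, however large $m$ is. If both sides of a block are much longer than $\ln m$, we find this probability up to a factor $1+o(1)$ (Theorem \ref{thm:final}).
\item For $m=n$ and $k\times k$ blocks, the optimal error exponent is not monotone in $k$. It rises to order $n^{2/3}$ at $k\asymp n^{1/3}$, falls to order $n^{1/2}$ at $k\asymp n^{1/2}$, and then rises again. Past the first turning point, no estimator comes close to the bound for known clusters (Corollary \ref{cor:square}).
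\item The threshold of \cite{add09}, \cite{add11} remains sufficient for every block shape, with no further condition on the number of clusters, if $\ln m\le(1-\delta)\sqrt{2nI\ln2}$. With $1+\delta$ in place of $1-\delta$, every estimator can fail although the blocks have $(mn)^{\Omega(1)}$ entries (Corollary \ref{cor:tall}).
\end{itemize}
The lower bounds apply to all estimators. The estimators that match them are not claimed to run in polynomial time.

Exchanging two vertices is a familiar way to prove converses in clustering \cite{abbe}, \cite{xu}. Exchanges also appear in the error exponents for bee identification \cite{tandon}, \cite{tamir}, where the rows of a \emph{known} codebook are shuffled. The trace inequality by which they dominate longer cycles is taken from work on database alignment \cite{cullina}. Here the codebook is unknown and both rows and columns are shuffled, so a wrong codeword may have new clusters and new block values at once. Our main tools for this are a count of nearby codewords, similar in form to the count of near-minimum cuts in a graph \cite{karger}, and a decomposition of decoding errors into cycles and bundles of paths.

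Section \ref{sect:model} sets up the model. Section \ref{sect:main} contains the results and their proofs, and Section \ref{sect:con} lists what remains open.

\section{Model and Notation}
\label{sect:model}

Let $m=rm_0$ and $n=tn_0$ with $r,t\ge2$. By transposing if necessary, we assume $m\ge n$. Write $[m]=\{1,\dots,m\}$. Maps $\sigma:[m]\to[r]$ and $\tau:[n]\to[t]$ are \emph{balanced} if they take each value $m_0$ and $n_0$ times respectively. Their level sets are the row and column clusters. Given balanced maps and a \emph{pattern} $\M\in\{0,1\}^{r\times t}$, the \emph{codeword} $\X=\M[\sigma,\tau]$ has entries $X_{ij}=M_{\sigma(i)\tau(j)}$. We write $M_a$ for row $a$ of $\M$, and $d(\cdot,\cdot)$ for Hamming distance.

We draw $\M,\sigma,\tau$ independently and uniformly. To form the observation $\Y$, each entry of $\X$ is independently erased with probability $\epsilon$ and, if not erased, flipped with probability $p$. Let $\pe$ be the minimum of $\Pr(\hat\X\ne\X)$ over all estimators that know $m_0,n_0,\epsilon,p$. The worst case over deterministic unknown clusters gives the same value, because an estimator can begin by permuting rows and columns at random. The minimum is attained by the maximum a posteriori (MAP) rule. All ties are broken uniformly.

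We fix $0\le\epsilon<1$ and $0\le p<1/2$, not both zero, and put
\[
z=\epsilon+2(1-\epsilon)\sqrt{p(1-p)}\in(0,1),\qquad I=\ln(1/z).
\]
The number $z$ is called $p_1$ in \cite{add09}. The letters $C,c$ denote positive constants that depend only on $\epsilon,p$ and may change from line to line. Since $n\ge2$, constant factors can be absorbed into $n^C$.

Let $\xi_{ij}$ be $1$, $0$ or $-1$ according as entry $(i,j)$ is flipped, erased or received correctly. These variables are i.i.d.\ and independent of $(\M,\sigma,\tau)$. For a set $A$ of entries let $\xi(A)$ be their sum over $A$, and call $A$ \emph{misleading} if $\xi(A)\ge0$. This is exactly the event that complementing $\X$ on $A$ does not lower the likelihood. For $|A|=\ell\ge1$, let
\[
\pi(\ell)=\Pr(\xi(A)>0)+\tfrac12\Pr(\xi(A)=0)
\]
be the error probability of the repetition code of length $\ell$. As in \cite{add11},
\begin{equation}
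\label{eq:rep}
cz^\ell/\ell\le\pi(\ell)\le\Pr(A\text{ is misleading})\le z^\ell .
\end{equation}
This is immediate for $p=0$. For $p>0$, given $s$ unerased entries, the probability of at least $s/2$ flips is at most $(2\sqrt{p(1-p)})^s$. The probability of exactly $\lceil s/2\rceil$ flips is at least $\sqrt{p/(1-p)}/(s+1)$ times this bound. Averaging over $s$ gives \eqref{eq:rep}.

The three kinds of confusion are measured by
\begin{align*}
\Gamma_0&=rt\,z^{m_0n_0},\\
\Gamma_1&=\binom r2\sum_{\ell=1}^t\binom t\ell2^{-t}\min\{1,m_0z^{n_0\ell}\}^2,\\
\Gamma_2&=\binom t2\sum_{\ell=1}^r\binom r\ell2^{-r}\min\{1,n_0z^{m_0\ell}\}^2,
\end{align*}
and we put $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$. For $0<x<1$ let $\phi(t,x)=2^{-t}((1+x)^t-1)$. Then
\begin{equation}
\label{eq:phi}
t2^{-t}x\le\phi(t,x)\le\min\Big\{x,\Big(\frac{1+x}2\Big)^t\Big\},\qquad \phi(t,x)\le2t2^{-t}x\ \text{ if }tx\le1,
\end{equation}
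and
\begin{equation}
\label{eq:gamma}
\binom r2\phi(t,z^{2n_0})\le\Gamma_1\le\binom r2m_0^2\,\phi(t,z^{2n_0}).
\end{equation}
Two rows of $\M$ are no more likely to be equal than to be at distance one, so
\begin{equation}
\label{eq:dup}
\sum_{a<b}E\Big[\min\big\{1,m_0z^{n_0\max\{1,d(M_a,M_b)\}}\big\}^2\Big]\le2\Gamma_1 .
\end{equation}
The analogues of \eqref{eq:gamma} and \eqref{eq:dup} hold for columns. Finally, the term $\ell=1$ of $\Gamma_1$ gives
\begin{equation}
\label{eq:floor}
\Gamma_1\ge\tfrac12rt\,\theta^n\ge\theta^n,\qquad\text{where }\theta=z^2/2 .
\end{equation}

\section{Main Results}
\label{sect:main}

Section \ref{sect:lower} proves the lower bound. Section \ref{sect:md} gives an upper bound that loses a power of $m$, and Section \ref{sect:tall} reduces the loss to a power of $n$. In Section \ref{sect:final} we combine these bounds, sharpen them for large blocks, and derive the consequences.

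\subsection{A Lower Bound on the Probability of Error}
\label{sect:lower}

\begin{theorem}
\label{thm:lower}
For all $m\ge n$ and $r,t\ge2$,
\[
\pe\ge\Big(1+\sqrt{n^C/\Gamma}\Big)^{-2}.
\]
\end{theorem}

\begin{pf}
We begin with exchanges of rows. Condition on $\sigma,\tau$. For a row cluster $a$, let $\mathcal S_a$ be the family of nonempty $D\subseteq[t]$ such that $\{i\}\times\tau^{-1}(D)$ is misleading for some row $i$ of that cluster. These families are i.i.d.\ and independent of $\M$. Put $q_D=\Pr(D\in\mathcal S_a)$. Then $q_\emptyset=0$, and for $D\ne\emptyset$, \eqref{eq:rep} gives
\[
q_D\ge1-\big(1-\pi(n_0|D|)\big)^{m_0}\ge\frac cn\min\{1,m_0z^{n_0|D|}\}.
\]
Let $D_{ab}$ be the set where $M_a$ and $M_b$ differ. Let $F_{ab}$ be the event $D_{ab}\in\mathcal S_a\cap\mathcal S_b$, and let $W$ count the pairs $a<b$ for which it occurs.

On $F_{ab}$, some row of cluster $a$ and some row of cluster $b$ are unequal and can be exchanged without lowering the likelihood. An exchange preserves the prior probability, and different pairs give different matrices. Hence the MAP rule is correct with conditional probability at most $1/(1+W)$. By the Cauchy--Schwarz inequality,
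\begin{equation}
\label{eq:cs}
\pe\ge E\Big[\frac W{1+W}\Big]\ge\frac{(E[W])^2}{E[W]+E[W^2]}.
\end{equation}

Let $D,D'$ be independent uniform subsets of $[t]$, and put $\rho=E[q_D^2]$. Then $\lambda:=E[W]=\binom r2\rho\ge c\Gamma_1/n^2$. The events for disjoint pairs are independent. For distinct $a,b,b'$, the sets $D_{ab},D_{ab'}$ are independent and uniform, so by Jensen's inequality
\[
\Pr(F_{ab}\cap F_{ab'})\le E\big[q_Dq_{D'}\min\{q_D,q_{D'}\}\big]\le\big(E[q_D^{3/2}]\big)^2\le\rho^{3/2}.
\]
There are $r(r-1)(r-2)\le(r(r-1))^{3/2}$ such triples. Thus $E[W^2]\le\lambda+(2\lambda)^{3/2}+\lambda^2$, and \eqref{eq:cs} becomes
\begin{equation}
\label{eq:lambda}
\pe\ge\big(1+\sqrt{2/\lambda}\big)^{-2}.
\end{equation}

Exchanges of columns give \eqref{eq:lambda} with $\lambda\ge c\Gamma_2/m^2$. If $\sigma,\tau$ are revealed, a majority vote in each block is optimal, so $\pe\ge1-(1-\pi(m_0n_0))^{rt}\ge\lambda/(1+\lambda)$ with $\lambda=rt\,\pi(m_0n_0)$. Hence \eqref{eq:lambda} also holds with $\lambda\ge c\Gamma_0/(m_0n_0)$.

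It remains to check that one of these three values of $\lambda$ is at least $\Gamma/n^C$. By \eqref{eq:floor}, either $m_0n_0\le Cn$ or $\Gamma_0\le2\Gamma_1$. Since $\max\{r,m_0\}\ge\sqrt m$, \eqref{eq:phi} and \eqref{eq:gamma} give $\Gamma_2\le n^2e^{-c\sqrt m}$. So either $m\le n^4$ or $\Gamma_2\le C\theta^n\le C\Gamma_1$. Thus each of $\Gamma_0,\Gamma_2$ either loses only a power of $n$ or is dominated by $\Gamma_1$.
\end{pf}

\subsection{Probability of Error of Minimum Distance Decoding}
\label{sect:md}

The minimum distance decoder returns a codeword with the fewest disagreements with the unerased entries of $\Y$. To analyze it, we count the codewords near a given $\X=\M[\sigma,\tau]$. Let
\[
\Delta_1=\max\Big\{1,\min_{a\ne b}d(M_a,M_b)\Big\},
\]
define $\Delta_2$ in the same way from the columns of $\M$, and put
\[
d_*=\min\{m_0n_0,\ 2n_0\Delta_1,\ 2m_0\Delta_2\}.
\]
From \eqref{eq:dup} and its analogue for columns,
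\begin{equation}
\label{eq:dstar}
E[z^{d_*}]\le2\Gamma .
\end{equation}
A \emph{neighbor} of $\X$ is a codeword obtained by complementing one block, exchanging two unequal rows, or exchanging two unequal columns.

\begin{lemma}
\label{lem:count}
Every codeword $\X=\M[\sigma,\tau]$ has the following properties.
\begin{enumerate}
\item Every other codeword is at distance at least $d_*$.
\item For each integer $\alpha\ge1$, at most $m^{60\alpha}$ codewords lie within distance $\alpha d_*$.
\item If $m_0,n_0\ge400$, every other codeword within distance $4d_*/3$ is a neighbor.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $\X'=\M'[\sigma',\tau']$ be at distance $d>0$ from $\X$. Regard row $i$ as an edge from $\sigma(i)$ to $\sigma'(i)$ in a bipartite multigraph. This graph is $m_0$-regular, so by K\H{o}nig's theorem it splits into $m_0$ perfect matchings. Thus $[m]$ splits into $m_0$ \emph{transversals} $R$, on each of which both $\sigma$ and $\sigma'$ are bijective. Likewise $[n]$ splits into $n_0$ transversals $J$. Let $d_R$, $d_J$ and $d_{RJ}$ count the disagreements of $\X$ and $\X'$ on $R\times[n]$, $[m]\times J$ and $R\times J$ respectively.

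\emph{Part 1).} Restrict both matrices to the columns in $J$. In each restriction, every word occurs as a row a multiple of $m_0$ times. If the two multisets of rows differ, then $d_J\ge m_0$. If they agree and $d_J>0$, at least two rows are changed, each into a different row of $\M$, so $d_J\ge2\Delta_1$. Summing over $J$, we get $d\ge d_*$ unless $d_J=0$ for some $J$. Similarly, $d\ge d_*$ unless $d_R=0$ for some $R$.

Suppose $d_R=d_J=0$. Given a row $i$, take $i'\in R$ with $\sigma(i')=\sigma(i)$. Rows $i,i'$ of $\X'$ agree on $J$, because those of $\X$ do. They then agree everywhere, because $J$ meets every column cluster of $\X'$. So row $i$ of $\X'$ equals row $i'$ of $\X'$, which equals row $i'$ of $\X$, which equals row $i$ of $\X$. This contradicts $d>0$.

\emph{Part 2).} By averaging, we can choose $R,J$ with
\[
m_0n_0d_{RJ}+n_0d_J+m_0d_R\le3d .
\]
Relabel the clusters of $\X'$ so that $\sigma'=\sigma$ on $R$ and $\tau'=\tau$ on $J$. Then
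\[
f:=d(\M,\M')=d_{RJ}\le3d/d_*,\qquad \sum_id(M_{\sigma(i)},M'_{\sigma'(i)})=d_J .
\]
Call row $i$ \emph{moved} if $M'_{\sigma'(i)}\ne M'_{\sigma(i)}$, and let $u$ be the number of moved rows. Since $\sigma,\sigma'$ are balanced, the triangle inequality shows that both
\[
\sum_id(M'_{\sigma(i)},M'_{\sigma'(i)})\quad\text{and}\quad\sum_id(M_{\sigma(i)},M_{\sigma'(i)})
\]
are at most $d_J+m_0f\le3d/n_0$. A moved row contributes at least $1$ to the first sum and at least $\min_{a\ne b}d(M_a,M_b)$ to the second. Hence $u\le3d/(n_0\Delta_1)\le6d/d_*$. The number $u'$ of moved columns, defined in the same way, also satisfies $u'\le6d/d_*$.

Resetting $\sigma'$ to $\sigma$ on unmoved rows, and $\tau'$ to $\tau$ on unmoved columns, does not change any entry $M'_{\sigma'(i)\tau'(j)}$. So $\X'$ is obtained from $(\M,\sigma,\tau)$ by $f+u+u'\le15d/d_*$ edits, each changing one entry of $\M$ or one value of $\sigma$ or $\tau$. Counting the empty edit, there are at most $rt+mr+nt+1\le m^4$ possible edits. This proves Part 2).

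\emph{Part 3).} Now $u,u'\le8$, so at least a fraction $0.98$ of each cluster of $\X$ is unmoved. We count disagreements in disjoint sets of entries.
\begin{itemize}
\item Each changed entry of $\M$ gives at least $0.96\,m_0n_0\ge0.96\,d_*$ of them in unmoved rows and columns.
\item Each moved row $i$ gives at least $0.98\,n_0\,d(M_{\sigma(i)},M'_{\sigma'(i)})$ of them in unmoved columns. Moved columns behave likewise.
\end{itemize}
Hence $f\le1$. If $f=0$, each moved row or column gives at least $0.49\,d_*$ disagreements, so $u+u'\le2$. As the maps are balanced, neither $u$ nor $u'$ equals $1$, and two moved rows (or columns) must be exchanged with each other.

If $f=1$, then $0.96\,m_0n_0\le4d_*/3\le8n_0\Delta_1/3$, so $\Delta_1\ge144$. A moved row would give at least $0.98\,n_0(\Delta_1-1)\ge0.48\,d_*$ further disagreements, and the total would exceed $4d_*/3$. The same holds for a moved column. So $\X'$ differs from $\X$ in exactly one block.
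\end{pf}

\begin{theorem}
\label{thm:md}
For every codeword, the minimum distance decoder errs with probability at most $2m^{120}z^{d_*}$. Consequently $\pe\le4m^{120}\,\Gamma$.
\end{theorem}

\begin{pf}
We may assume $m^{60}z^{d_*}\le1/2$. If the decoder returns $\X'\ne\X$, the set where they differ is misleading. By \eqref{eq:rep} and Parts 1) and 2) of Lemma \ref{lem:count}, the probability of this is at most
\begin{equation}
\label{eq:shell}
\sum_{\X'\ne\X}z^{d(\X,\X')}\le\sum_{\alpha\ge1}m^{60(\alpha+1)}z^{\alpha d_*}\le2m^{120}z^{d_*}.
\end{equation}
The second claim follows from \eqref{eq:dstar}.
\end{pf}

\subsection{Probability of Error for Tall Matrices}
\label{sect:tall}

When $m$ is much larger than $n$, a power of $m$ is too much to lose. In this regime the columns are long enough to be grouped by the pairwise test of \cite{add09}.

\begin{lemma}
\label{lem:test}
Let $\nu=(1-\epsilon)^2(1-2p)^2$ and $h>0$. Suppose that any two unequal columns of $\X$ differ in at least $hm$ places. Then a pairwise test decides which columns are equal, with error probability at most $n^2e^{-\nu^2h^2m/2}$. The same holds for rows, with $m$ and $n$ interchanged.
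\end{lemma}

\begin{pf}
For two columns, count the rows in which both are unerased and the observations disagree. This is a sum of $m$ independent indicators. Its mean is $2p(1-p)(1-\epsilon)^2m$ plus $\nu$ times the distance between the two columns of $\X$. Set the threshold $\nu hm/2$ above the first term, and apply Hoeffding's inequality to each pair.
\end{pf}

Hoeffding's inequality also gives
\begin{equation}
\label{eq:far}
\Pr(\text{some two columns of }\M\text{ differ in fewer than }r/4\text{ places})\le t^2e^{-r/8},
\end{equation}
and likewise for rows.

\begin{theorem}
\label{thm:tall}
If $m>n^4$ and $r,t\ge2$, then $\pe\le n^C\,\Gamma$.
\end{theorem}

\begin{pf}
Put $g=(1+z)^2/(2+2z^2)<1$. Fix an integer $L_0\ge40$ with
\begin{equation}
\label{eq:L0}
3z^{L_0/2-2}\le1,\qquad 2g^{L_0/2}\le1 .
\end{equation}
We may assume that $\Gamma\le n^{-L_0}$ and, by \eqref{eq:floor}, that $n$ is large, since otherwise $n^C\Gamma\ge1$. We may also discard a bounded number of events of probability at most $n^C\Gamma$. By \eqref{eq:floor}, this covers events of probability at most $\theta^n$.

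\emph{Step 1: Finding the column clusters.} Take $h=1/(C_1n)$ for a large constant $C_1$. If $r\le C_1n$, the hypothesis of Lemma \ref{lem:test} always holds. If $r>C_1n$, it fails with probability at most $\theta^n$, by \eqref{eq:far}. The test then errs with probability at most $n^2e^{-cn^2}\le\theta^n$.

Cut each class of equal columns into groups of size $n_0$ by a fixed rule. When the test is correct, the resulting partition is a function of $\X$, and the pattern of $\X$ with respect to it is $\M$ with its columns permuted. The bounds below are conditional on $\X$ and invariant under such permutations. We may therefore treat $\tau$ as known, and we use minimum distance decoding among the codewords with these column clusters. If $m_0=1$, an error requires a misleading block, which has probability at most $\Gamma_0$. So assume $m_0\ge2$.

\emph{Step 2: Discarding crowded patterns.} Put $\zeta=z^{n_0}$, $\beta_\ell=\binom t\ell2^{-t}$ and $\phi_k=\phi(t,\zeta^k)$. Let $\mathcal G$ be the event that
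\begin{align}
&S:=\sum_{a<b}\Big(m_0\zeta^{\max\{1,d(M_a,M_b)\}}\Big)^2\le n^{-40},\label{eq:G1}\\
&\#\{a:d(M_a,v)=\ell\}\le n^2+6r\beta_\ell\quad\text{for all }v\in\{0,1\}^t,\ 1\le\ell\le t.\label{eq:G2}
\end{align}
By \eqref{eq:dup}, $E[\min\{1,S\}]\le2\Gamma_1$. So \eqref{eq:G1} fails with probability at most $2n^{40}\Gamma_1$, and $E[S;\mathcal G]\le2\Gamma_1$. A binomial variable reaches a level $T$ that is at least six times its mean with probability at most $2^{-T}$ \cite[Theorem 4.4]{mu}. So \eqref{eq:G2} fails with probability at most $n2^{n-n^2}\le\theta^n$. From now on we work on $\mathcal G$.

Represent row $i$ by the word $x_i=M_{\sigma(i)}$. Put $w(x,v)=\zeta^{d(x,v)}$ for $x\ne v$, and $w(x,x)=0$. Let $K$ be the symmetric $m\times m$ matrix with entries $w(x_i,x_{i'})$, and let $\kappa$ be its largest row sum. By the Cauchy--Schwarz inequality and $r^2\le4\binom r2$,
\begin{equation}
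\label{eq:first}
r\phi_1\le r\sum_{\ell\ge1}\beta_\ell\min\{1,m_0\zeta^\ell\}\le2\sqrt{\Gamma_1}\le2n^{-20}.
\end{equation}
A row sum of $K$ has the form $\sum_bm_0w(M_a,M_b)$, and each term is at most $n^{-20}$ by \eqref{eq:G1}. Group the terms by distance and use \eqref{eq:G2} and \eqref{eq:first}. This gives $\kappa\le n^{-17}+12n^{-20}\le2n^{-7}$.

For a word $v$, let $y_1(v)\ge y_2(v)$ be the two largest of the $r$ numbers $w(M_a,v)$, and let $s(v)$ be the sum of all of them except $y_1(v)$. The triangle inequality and \eqref{eq:G1} give $y_2(v)^2\le y_1(v)y_2(v)\le n^{-20}$. Grouping by distance again,
\begin{equation}
\label{eq:s}
s(v)\le n^3y_2(v)+6r\phi_1\le2n^{-7}.
\end{equation}

\emph{Step 3: Cycles and bundles.} Suppose the decoder returns rows $x_1',\dots,x_m'$, not all correct. For each $i$ with $x_i'\ne x_i$, draw an arc from $x_i$ to $x_i'$ on the vertex set $\{0,1\}^t$. At every vertex, the in-degree minus the out-degree is a multiple of $m_0$. Split the arcs into directed cycles and directed paths, so that the number of paths ending at each vertex is the positive part of this difference. Group the paths with a common end into \emph{bundles} of $m_0$.

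Each arc stands for the wrong entries in its own row, and the union of these disjoint sets is misleading. Hence the entries of a single cycle, or of a single bundle, form a misleading set. By \eqref{eq:rep}, a specified collection of arcs in distinct rows is misleading with probability at most $\prod_iw(x_i,x_i')$.

The union bound over cycles is at most
\[
\sum_{\ell\ge2}\operatorname{tr}(K^\ell)\le\sum_{\ell\ge2}\big(\operatorname{tr}K^2\big)^{\ell/2}\le\sum_{\ell\ge2}(2S)^{\ell/2}\le4S,
\]
and its expectation on $\mathcal G$ is at most $8\Gamma_1$.

A bundle is specified by its end $v$, the set $Q$ of the $m_0$ rows giving the last arcs, and the earlier rows of each path. Summing over the earlier rows of one path gives a factor at most $\sum_{\ell\ge0}\kappa^\ell$. The union bound over bundles is therefore at most
\[
B:=(1-\kappa)^{-m_0}\sum_vb(v),\qquad b(v):=\sum_{|Q|=m_0}\ \prod_{i\in Q}w(x_i,v).
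\]
Classify $Q$ by the number $j$ of its rows outside the cluster that attains $y_1(v)$. Then
\begin{equation}
\label{eq:b}
b(v)\le\sum_{j=0}^{m_0}\binom{m_0}j\,y_1(v)^{m_0-j}\,\frac{(m_0s(v))^j}{j!}.
\end{equation}

\emph{Step 4: Summing over bundles.} First let $m_0\ge n^2$. Since $(m_0s)^j/j!\le s^{j/2}e^{m_0\sqrt s}$ and $y_1\le z$, \eqref{eq:b} gives
\[
b(v)\le\Big(\big(z+\sqrt{s(v)}\big)e^{\sqrt{s(v)}}\Big)^{m_0}.
\]
As $s(v),\kappa\le2n^{-7}$, for large $n$ we get $B\le2^n((1+z)/2)^{n^2}\le\theta^n$.

Now let $2\le m_0<n^2$, so that $(1-\kappa)^{-m_0}\le2$. By \eqref{eq:b}, $b(v)\le(y_1(v)+m_0s(v))^{m_0}$. According as $m_0^2s(v)\le y_1(v)$ or not, this is bounded by the first or the second term of
\[
e\,y_1(v)^{m_0}+\big(2n^4s(v)\big)^{m_0}.
\]
For the first term, $t\zeta^{m_0}\le\Gamma_0\le1$ gives
\[
\sum_vy_1(v)^{m_0}\le r\big((1+\zeta^{m_0})^t-1\big)\le2\Gamma_0 .
\]
In the second term $2n^4s(v)\le1$, so we may lower the exponent $m_0$ to any $L\in\{2,L_0\}$ with $L\le m_0$. Using \eqref{eq:s} and $y_2(v)^L\le\sum_{a<b}(w(M_a,v)w(M_b,v))^{L/2}$, we obtain
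\[
E\Big[\sum_v\big(2n^4s(v)\big)^L;\mathcal G\Big]\le n^CU,\qquad U:=2^t\binom r2\phi_{L/2}^2+2^t(r\phi_1)^L .
\]
It remains to choose $L$ so that $U\le n^C\Gamma_1$.

If $t\zeta\le1$, take $L=2$. By \eqref{eq:phi}, $\phi_1\le2t2^{-t}\zeta$, so $U\le20t\binom r2t2^{-t}\zeta^2\le20n\Gamma_1$.

If $t\zeta>1$, then $n^{-m_0}<\zeta^{m_0}\le\Gamma_0\le n^{-L_0}$. So $m_0>L_0$, and we take $L=L_0$. By \eqref{eq:L0}, $(1+\zeta^{L/2})^2\le1+\zeta^2$. Hence
\[
2^t\phi_{L/2}^2\le2^{-t}\big((1+\zeta^{L/2})^{2t}-1\big)\le\phi_2,
\]
and the first term of $U$ is at most $\Gamma_1$ by \eqref{eq:gamma}. For the second term, $\zeta\le z$ and $\zeta>1/n$ give
\[
\phi_1^2\le g^t\Big(\frac{1+\zeta^2}2\Big)^t,\qquad
\phi_2\ge\frac{\zeta^2}{1+\zeta^2}\Big(\frac{1+\zeta^2}2\Big)^t\ge\frac1{2n^2}\Big(\frac{1+\zeta^2}2\Big)^t .
\]
Thus $(r\phi_1)^2\le8n^2g^t\Gamma_1$. By \eqref{eq:L0}, $2^t(r\phi_1)^L\le(8n^2\Gamma_1)^{L/2}\le8n^2\Gamma_1$.
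\end{pf}

\subsection{Optimal Estimation with Unknown Clusters}
\label{sect:final}

\begin{theorem}
\label{thm:final}
Consider the model of Section \ref{sect:model}, with $\epsilon,p$ fixed, $m\ge n$ and $r,t\ge2$.
\begin{enumerate}
\item There is a constant $C=C(\epsilon,p)$ such that, for all dimensions and cluster sizes,
\[
\Big(1+\sqrt{n^C/\Gamma}\Big)^{-2}\le\pe\le n^C\,\Gamma .
\]
In particular, $\ln\pe=\ln\min\{1,\Gamma\}+O(\ln n)$.
\item If $\min\{m_0,n_0\}/\ln m\to\infty$, then $\pe=(1+o(1))\Lambda$, where
\[
\Lambda=rt\,\pi(m_0n_0)+\binom r2\frac{m_0^2\,t}{2^t}\,\pi(2n_0)+\binom t2\frac{n_0^2\,r}{2^r}\,\pi(2m_0).
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Part 1) follows from Theorem \ref{thm:lower}, Theorem \ref{thm:md} for $m\le n^4$, and Theorem \ref{thm:tall} for $m>n^4$.

For Part 2), put $k=\min\{m_0,n_0\}$. Every codeword has $d_*\ge2k$. By \eqref{eq:rep}, \eqref{eq:phi}, \eqref{eq:gamma} and \eqref{eq:dstar}, $E[z^{d_*}]\le2\Gamma\le m^C\Lambda$. So any quantity bounded by $m^Ce^{-ck}z^{d_*}$ has expectation $o(\Lambda)$, and we call it \emph{negligible}.

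Let $T$ be the sum of $\pi(d(\X,\X'))$ over the neighbors $\X'$ of $\X$. Different complementations and exchanges give different neighbors, and there are at most $2m^2$ of them. Complemented blocks contribute the first term of $\Lambda$ to $E[T]$. Exchanges of rows contribute
\[
\binom r2m_0^2\sum_{\ell\ge1}\binom t\ell2^{-t}\pi(2n_0\ell).
\]
By \eqref{eq:rep}, the terms with $\ell\ge2$ total at most $Cnz^{2n_0}=o(1)$ times the term with $\ell=1$. Columns are treated in the same way, so $E[T]=(1+o(1))\Lambda$.

For a codeword $\X'$ that differs from $\X$ on the set $A$, let $\chi(\X')$ be $1$, $1/2$ or $0$ according as $\xi(A)$ is positive, zero or negative. Given $\X$, its mean is $\pi(|A|)$. Given $\X$ and $\Y$, the minimum distance decoder errs with probability at most $\sum_{\X'\ne\X}\chi(\X')$. Neighbors contribute $T$ to the mean of this sum. By Part 3) of Lemma \ref{lem:count} and the summation in \eqref{eq:shell}, the other codewords contribute at most $3m^{180}z^{4d_*/3}$, which is negligible. Hence $\pe\le(1+o(1))\Lambda$.

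For the lower bound, let $\mathcal N$ be the set of neighbors whose prior probability is at least that of $\X$. It contains all exchanges. Every codeword arises from at least $r!\,t!$ triples $(\M,\sigma,\tau)$, with equality when its pattern has distinct rows and distinct columns. So $\mathcal N$ contains all neighbors, except on an event of probability at most $\binom r22^{-t}+\binom t22^{-r}$. Restricting $T$ to $\mathcal N$ therefore lowers $E[T]$ by at most
\[
rt\,z^{m_0n_0}\Big(\binom r22^{-t}+\binom t22^{-r}\Big),
\]
which is $o(\Lambda)$ by comparison with the last two terms of $\Lambda$.

Given $\X$ and $\Y$, the MAP rule errs with probability at least
\[
\max_{\X'\in\mathcal N}\chi(\X')\ge\sum_{\X'\in\mathcal N}\chi(\X')-\#\big\{\text{pairs in }\mathcal N\text{ with both values of }\chi\text{ positive}\big\}.
\]
We show that the conditional mean of the last term, given $\X$, is negligible. For some constant $\omega<1$ and any two sets $A,A'$,
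\begin{equation}
\label{eq:pair}
\Pr(A\text{ and }A'\text{ are misleading})\le z^{(|A|+|A'|)/2}\,\omega^{|A\triangle A'|}.
\end{equation}
For $p=0$ this is an equality with $\omega=\sqrt z$. For $p>0$, put $\gamma=\sqrt{(1-p)/p}$. Then $E[\gamma^{\xi_{11}}]=z$, and $\omega:=E[\gamma^{\xi_{11}/2}]/\sqrt z<1$ because $\xi_{11}$ is not constant. Markov's inequality applied to $\gamma^{(\xi(A)+\xi(A'))/2}$ gives \eqref{eq:pair}.

For two distinct neighbors, $|A|,|A'|\ge d_*$ and $|A\triangle A'|\ge2k$, by Part 1) of Lemma \ref{lem:count} applied to $\X$ and to one of the neighbors. The sum of \eqref{eq:pair} over pairs is thus at most $2m^4\omega^{2k}z^{d_*}$, which is negligible. Hence $\pe\ge(1-o(1))\Lambda$.
\end{pf}

Both corollaries below use the following consequence of \eqref{eq:phi}. According as $tz^{2n_0}\le1$ or not,
\begin{equation}
\label{eq:cases}
1\le\frac{\phi(t,z^{2n_0})}{e^{-t\ln2-2In_0}}\le2n,\qquad\text{or}\qquad n_0\le C\ln n\ \text{ and }\ \phi(t,z^{2n_0})\le e^{-cn/\ln n}.
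\end{equation}

\begin{corollary}
\label{cor:square}
Let $m=n$ and $m_0=n_0=k$. Uniformly over the divisors $k\le n/2$ of $n$,
\[
\ln\frac1{\pe}=\min\Big\{Ik^2,\ \frac nk\ln2+2Ik\Big\}+O(\ln n).
\]
\end{corollary}

\begin{pf}
By Theorem \ref{thm:final} and \eqref{eq:gamma}, $\pe$ is within a factor $n^C$ of $\max\{z^{k^2},\phi(t,z^{2k})\}$. In the first case of \eqref{eq:cases} this is the claim. In the second case, for large $n$, the maximum here and the minimum in the statement are both attained by their first term.
\end{pf}

With known clusters, the exponent is $Ik^2+O(\ln n)$ for all $k$. Put $k_1=(n\ln2/I)^{1/3}$ and fix $\delta>0$. If $\ln n\ll k\le(1-\delta)k_1$, Part 2) of Theorem \ref{thm:final} shows that not knowing the clusters costs only a factor $1+o(1)$. If $k\ge(1+\delta)k_1$, it costs a factor $e^{\Omega(k^2)}$. The minimum in Corollary \ref{cor:square} falls from about $I^{1/3}(n\ln2)^{2/3}$ near $k_1$ to $\sqrt{8nI\ln2}$ at $k=\sqrt{n\ln2/(2I)}$. The reason is that, with fewer clusters, two of them are more likely to differ in a single block.

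We next ask how far the assumption that $m/n$ is bounded can be relaxed.

\begin{corollary}
\label{cor:tall}
Fix $0<\delta<1$ and put $H_n=\sqrt{2nI\ln2}$. Consider sequences with $m\ge n\to\infty$, $r,t\ge2$ and
\begin{equation}
\label{eq:area}
m_0n_0\ge(1+\delta)\ln(mn)/I .
\end{equation}
\begin{enumerate}
\item If $\ln m\le(1-\delta)H_n$, then $\pe\to0$.
\item There is such a sequence with $\ln m\le(1+\delta)H_n$ and $m_0n_0\ge(mn)^{\delta/8}$ for which $\pe\to1$. It also satisfies $t/\ln n\to\infty$ and $r/\ln m\to\infty$.
\item Suppose $n_0$ is fixed, $\ln m_0=o(n)$ and $(\ln m)/n\to\alpha>0$. Then $\pe\to0$ if $\alpha<\alpha_*$ and $\pe\to1$ if $\alpha>\alpha_*$, where
\[
\alpha_*=\frac1{2n_0}\ln\frac2{1+z^{2n_0}} .
\]
\end{enumerate}
\end{corollary}

\begin{pf}
Since $t\ln2+2In_0\ge2H_n$, \eqref{eq:gamma} and \eqref{eq:cases} give $\Gamma_1\le2nm^2e^{-2H_n}$ for large $n$. In the same way $\Gamma_2\le2m^3e^{-2H_m}$, which decays faster than any power of $n$. By \eqref{eq:area},
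\[
\Gamma_0\le z^{\delta m_0n_0/(1+\delta)}\le(mn)^{-\delta}.
\]

In Part 1), $\Gamma_1\le2ne^{-2\delta H_n}$. If $m_0n_0\ge\ln^2n$, then $\Gamma$ decays faster than any power of $n$, and Theorem \ref{thm:final} applies. Otherwise $r,t\ge n/\ln^2n$ and $\ln m\le I\ln^2n$. Then \eqref{eq:far} and Lemma \ref{lem:test}, with $h=1/4$, show that all row and column clusters are found with probability tending to one. Majority votes in the true blocks err with probability at most $\Gamma_0\to0$.

For Part 2), let $t\to\infty$ and choose
\[
n_0=\Big\lceil\frac{t\ln2}{2I}\Big\rceil,\qquad n=tn_0,\qquad r=\big\lceil e^{(1+\delta/2)H_n}\big\rceil,\qquad m_0=\big\lceil e^{\delta H_n/4}\big\rceil .
\]
Then $\ln m=(1+3\delta/4)H_n+o(1)$ and $t\asymp\sqrt n$, so all the size conditions hold for large $t$. Also $t\ln2+2In_0=2H_n+O(1)$. Hence $\Gamma_1\ge\binom r22^{-t}z^{2n_0}\ge ce^{\delta H_n}$, and Theorem \ref{thm:lower} gives $\pe\to1$.

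In Part 3), $\Gamma_0$ and $\Gamma_2$ are exponentially small in $n$, while \eqref{eq:gamma} gives $\Gamma_1=\exp(2n(\alpha-\alpha_*)+o(n))$. Both claims follow from Theorem \ref{thm:final}.
\end{pf}

\noindent
{\bf Remark:} It is suggested in \cite{add11} that the requirement of logarithmically many clusters might be avoidable. Part 1) confirms this when running time is unrestricted. The example in Part 2) meets the requirements of \cite[Theorem 3]{add09} on the size and number of clusters, so it is the aspect ratio that defeats recovery there.

\medskip
\noindent
{\bf Remark:} In Corollary \ref{cor:square}, if $\sqrt{\ln n}\ll k\ll\sqrt n$, the algorithm of \cite{add09} attains the optimal exponent to first order once its threshold is retuned. Take $h=k^{-1/3}$ in Lemma \ref{lem:test}. Some two rows or columns of $\M$ are within distance $ht$ with probability at most $2^{-(1-o(1))t}$, and otherwise the tests fail with probability at most $2n^2e^{-\nu^2k^{1/3}t/2}$. The overall error is therefore at most $\Gamma_0+2^{-(1-o(1))t}$.

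\section{Conclusion}
\label{sect:con}

For random block constant matrices with equal cluster sizes and a fixed channel, complemented blocks and exchanged pairs of rows or columns determine the least probability of error, up to a factor polynomial in the shorter dimension. This sets two limits on results of the kind proved in \cite{add09}. For square matrices and blocks, the exponent for known clusters is attainable only up to blocks of side about $(n\ln2/I)^{1/3}$. The threshold $\ln(mn)/I$ suffices for all block shapes only up to $\ln m\approx\sqrt{2nI\ln2}$. We have not treated unequal cluster sizes, and we do not know whether a polynomial time estimator attains the optimal exponent throughout the range $k\gtrsim\sqrt n$.

\end{document}
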